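\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\G}{\widehat{\mathbb{G}}_m}
\newcommand{\cH}{\mathcal{H}_0}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}

\title{On the best possible convergence of the false discovery proportion under Gaussian correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the false discovery proportion (FDP) of the Benjamini--Hochberg procedure at level $\alpha$, for $m$ one-sided Gaussian tests with a fixed proportion $\pi_0$ of true nulls and a common alternative mean. We ask whether some correlation matrix can do better than equi-correlation. If $\alpha<1/(2-\pi_0)$ and the proportion of rejections stays away from zero, the FDP cannot converge to $\pi_0\alpha$ faster than $\{\min(m,1/\bar\rho_m^{+})\}^{1/2}$, where $\bar\rho_m$ is the average correlation between nulls. If $\alpha\le 1/3$ and the proportion of rejections has a positive deterministic limit, a convolution theorem holds: every limit law of $m^{1/2}(\FDP-\pi_0\alpha)$ has as a factor the Gaussian law obtained under the most negative equi-correlation of the nulls. For every $\alpha>1/(2-\pi_0)$, we give an example with convergence rate $m^{3/4}$.
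\end{abstract}

\section{Introduction}

The procedure of Benjamini and Hochberg (1995), BH for short, is designed to control the mean of the false discovery proportion (FDP). Its reliability on a given data set also depends on the fluctuations of the FDP. Under independence these are Gaussian and of order $m^{-1/2}$, where $m$ is the number of tests (Neuvial, 2008). For Gaussian statistics with equi-correlation $\rho_m\to0$, Delattre and Roquain (2011) obtained the rate $\{\min(m,1/|\rho_m|)\}^{1/2}$. When $m\rho_m\to\theta<\infty$, they found an asymptotic variance $V(\theta)$ that increases with $\theta$. In particular, negative equi-correlation does better than independence.

We study how far this gain can be pushed. Equi-correlation forces $\rho_m\ge-1/(m-1)$, while a general matrix can have many entries close to $-1$. One could therefore hope for a much smaller variance, or a faster rate.

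The available limit theorems concern restricted classes of matrices. The closest work is Delattre and Roquain (2016), which extends the formula for $V(\theta)$ and notes that negative equi-correlation gives the smallest limiting covariance in the class considered there. That class is defined by a ``vanishing second order'' condition, which excludes the strong negative correlations of interest here. Kluger and Owen (2024) treat factor models with mixing noise, and Sun (2026) expands the mean and standard deviation of the limiting FDP for two-sided tests with weak factors. For an arbitrary matrix, the variance of the number of false rejections at a \emph{fixed} threshold is known (Efron, 2010; Schwartzman and Lin, 2011). This does not give a lower bound for the FDP, because a variance can be carried by rare events and because the BH threshold depends on the null statistics.

For one-sided tests with a fixed proportion $\pi_0$ of true nulls and a common alternative mean, we prove the following.
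\begin{itemize}
\item \emph{The rate cannot be improved.} Let $\alpha<1/(2-\pi_0)$ and suppose that the proportion of rejections stays away from zero. Whatever the correlation matrix, the FDP exceeds $\pi_0\alpha$ by an explicit amount with probability bounded below. This amount is the exact order of its fluctuations. For a given average null correlation, its order is smallest under equi-correlation.
\item \emph{The limit law cannot be improved.} Let $\alpha\le1/3$ and suppose that the proportion of rejections has a positive deterministic limit. Every limit law of $\sqrt m(\FDP-\pi_0\alpha)$ is then the convolution of $\cN(0,V(-1/\pi_0))$ with another law. Equi-correlated nulls attain this Gaussian law.
\item \emph{Both statements can fail at large levels.} For each $\alpha>1/(2-\pi_0)$ there is an example with rate $m^{3/4}$. We also identify the value of the limiting BH threshold at which equi-correlation ceases to be optimal.
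\end{itemize}
The second statement has the form of the convolution theorem of H\'ajek (1970), with correlation matrices in place of estimators. The optimal null matrix is the Gram matrix of a regular simplex, whose extremality for a different statistic, the Gaussian maximum, is the subject of Mulgund (2026).

Section~\ref{sec:main} states the results and Section~\ref{sec:proof} proves the two lower bounds. Section~\ref{sec:disc} contains the examples and some remaining questions.

\section{Setting and main results}\label{sec:main}

Let $X_i=\tau_i+Y_i$ for $1\le i\le m$, where $\tau_i\in\{0,\mu\}$, $\mu>0$ is fixed, and $Y\sim\cN(0,\Gamma)$. The correlation matrix $\Gamma$ is arbitrary, possibly singular, and depends on $m$. The set $\cH=\{i:\tau_i=0\}$ of true nulls has $n=\lfloor\pi_0m\rfloor$ elements, with $\pi_0\in(0,1)$ fixed. We write $Z$ for a standard Gaussian variable, $\phi$ for its density and $\Phi$ for its \emph{upper} tail function. The $p$-values are $p_i=\Phi(X_i)$, and $\G$ is their empirical c.d.f.

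At level $\alpha\in(0,1)$, the BH threshold is $T=\max\{t\in[0,1]:\G(t)\ge t/\alpha\}$. The number of rejections is $R=m\G(T)=mT/\alpha$, and
\[
\FDP_m=\frac{|\{i\in\cH:p_i\le T\}|}{R\vee1}.
\]
Let $G(t)=\pi_0t+(1-\pi_0)\Phi(\Phi^{-1}(t)-\mu)$. This function is strictly concave with infinite slope at $0$, so $G(t)=t/\alpha$ has a unique positive root $t^\star$, and $t^\star<\alpha$. Put $z^\star=\Phi^{-1}(t^\star)$. Finally, define
\[
\bar\rho_m=\frac1{n(n-1)}\sum_{i\ne j\in\cH}\Gamma_{ij},\qquad
r_m=m\Big(\sum_{i,j\in\cH}\Gamma_{ij}+\sum_{i,j\in\cH}\Gamma_{ij}^2\Big)^{-1/2}.
\]
The first sum in $r_m$ equals $n+n(n-1)\bar\rho_m\ge0$, and the second is at least $n$. Hence
\begin{equation}\label{eq:rm}
r_m=O\big(\{\min(m,1/\bar\rho_m^{+})\}^{1/2}\big),\qquad \bar\rho_m^+=\max(\bar\rho_m,0),
\end{equation}
and equi-correlation attains this order.

\begin{theorem}\label{th:rate}
Let $\alpha<1/(2-\pi_0)$ and $\eta\in(0,1)$. There are constants $c,C>0$, depending only on $(\alpha,\pi_0,\eta)$, such that for all $m\ge C$ and every correlation matrix $\Gamma$,
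\begin{align}
\P\big(\FDP_m\ge\pi_0\alpha+c/r_m\ \text{ or }\ R<\eta m\big)&\ge c,\label{eq:low}\\
\E\big[\,|\FDP_m-\pi_0\alpha|\,\ind{R\ge\eta m}\big]&\le C/r_m.\label{eq:up}
\end{align}
\end{theorem}

Thus $r_m$ is the exact rate whenever $\P(R\ge\eta m)\to1$. The condition on $\alpha$ covers all levels $\alpha\le1/2$.

For limit laws we use the assumption
\begin{equation}\tag{A}\label{A}
R/m\text{ converges in probability to a positive constant.}
\end{equation}
It holds in particular if $m^{-2}\sum_{i,j}\Gamma_{ij}^2\to0$, since $\G$ then converges uniformly to $G$ in probability. The variance found by Delattre and Roquain (2011) for $\theta\ge-1$ is
\[
V(\theta)=\pi_0\alpha^2\,\frac{1-t^\star}{t^\star}+\theta\,\pi_0^2\alpha^2\,\frac{\phi(z^\star)^2}{(t^\star)^2}.
\]
We use the same formula for $\theta\ge-1/\pi_0$ and set
\[
V_{\min}=V(-1/\pi_0)=\frac{\pi_0\alpha^2}{(t^\star)^2}\big(t^\star(1-t^\star)-\phi(z^\star)^2\big)>0 .
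\]
Let $z_c$ be the smallest $z\ge0$ such that
\begin{equation}\label{eq:zc}
\int_0^u\frac{e^{-z^2x/(1-x)}}{\sqrt{1-x^2}}\,dx\le u\qquad\text{for all }u\in[0,1],
\end{equation}
and let $t_c=\Phi(z_c)$. We check in Section~\ref{sec:general} that $1/3<t_c<1/2$.

\begin{theorem}\label{th:conv}
Assume \eqref{A} and $t^\star\le t_c$; the latter holds whenever $\alpha\le1/3$. Suppose that $\sqrt m(\FDP_m-\pi_0\alpha)\leadsto\cL$ along a subsequence.
\begin{itemize}
\item[(i)] There is a probability distribution $Q$ such that $\cL=\cN(0,V_{\min})*Q$.
\item[(ii)] If $m\bar\rho_m\to\theta$ along this subsequence, then $\theta$ is finite and $\var\cL\ge V(\theta)$. When $t^\star<t_c$, equality holds if and only if $\sum_{i\ne j\in\cH}\Gamma_{ij}^2=o(m)$ along the subsequence.
\end{itemize}
Moreover, if the nulls have equi-correlation $-1/(n-1)$ and all other off-diagonal entries of $\Gamma$ vanish, then $\sqrt m(\FDP_m-\pi_0\alpha)\leadsto\cN(0,V_{\min})$.
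\end{theorem}

By (i), $\cL$ gives no interval more mass than $\cN(0,V_{\min})$ gives to the centered interval of the same length. When $t^\star=0.01$, for example, no correlation satisfying \eqref{A} reduces the asymptotic variance of the independent case by as much as $8\%$. The law $\cL$ need not be Gaussian: if $\lfloor\sqrt m\rfloor$ nulls coincide and the errors are otherwise independent, it has a Bernoulli factor.

The constants $t_c$ and $1/(2-\pi_0)$ cannot be increased.

\begin{proposition}\label{prop:ex}
\begin{itemize}
\item[(i)] If $t_c<t^\star\le1/2$, there are matrices satisfying \eqref{A} for which $\sqrt m(\FDP_m-\pi_0\alpha)$ is tight and all its limit laws have variance smaller than $V_{\min}$.
\item[(ii)] If $\alpha>1/(2-\pi_0)$, there are $\mu>0$, $\gamma>0$ and matrices satisfying \eqref{A} for which
\[
m^{3/4}(\FDP_m-\pi_0\alpha)\leadsto\gamma\,|Z|^{1/2}Z',
\]
where $Z'$ is an independent copy of $Z$.
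\end{itemize}
\end{proposition}

\section{Proof of Theorems \ref{th:rate} and \ref{th:conv}}\label{sec:proof}

\subsection{General results on Gaussian exceedance counts}\label{sec:general}

Label the nulls $1,\dots,n$; all indices in this section range over the nulls. Write $Y_i=\langle v_i,g\rangle$, where the $v_i$ are unit vectors of $\R^n$ and $g\sim\cN(0,I)$. Put
\[
M=\sum_iv_iv_i^{\top},\qquad d_i=\sum_j\Gamma_{ij}^2,\qquad s^2=\sum_id_i=\tr M^2,\qquad\sigma^2=s^2+\var\sum_iY_i ,
\]
so that $r_m=m/\sigma$. If $P_E$ is the orthogonal projection on a subspace $E$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:proj}
\sum_i|P_Ev_i|^2=\tr(P_EM)\le s\sqrt{\dim E}.
\end{equation}
In particular $1\le d_i\le s$.

Norms of functions are taken under the standard Gaussian measure. We say that $f\in L^2$ has \emph{rank two} if $\E f(Z)=\E Zf(Z)=0$. For such an $f$ and any square integrable function $\Xi$ of $P_Eg$, the Hermite expansion of $f$ gives
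\begin{equation}\label{eq:mehler}
|\E[\Xi f(Y_i)]|\le|P_Ev_i|^2\,\|\Xi\|_2\|f\|_2 .
\end{equation}
Consequently, for functions $f_i$ of rank two,
\begin{equation}\label{eq:L2}
\Big\|\sum_if_i(Y_i)\Big\|_2\le s\max_i\|f_i\|_2 .
\end{equation}
Let $\kappa(t)=\phi(\Phi^{-1}(t))=\E[Z\ind{\Phi(Z)\le t}]$, so that $|\kappa(t)-\kappa(t')|\le|t-t'|^{1/2}$. The function $h_t(y)=\ind{\Phi(y)\le t}-t-\kappa(t)y$ has rank two, and the centered null count is
\[
e(t)=\sum_i(\ind{p_i\le t}-t)=\kappa(t)\sum_iY_i+\sum_ih_t(Y_i).
\]

The first result says that $e$ can be large at all thresholds of an interval simultaneously. A data-driven threshold in that interval therefore cannot avoid its fluctuations.

\begin{proposition}\label{prop:over}
For $0<t_0<t_1<1/2$, there is $c=c(t_0,t_1)>0$ such that, for every $n$ and every correlation matrix,
\[
\P\big(e(t)\ge c\sigma\text{ for all }t\in[t_0,t_1]\big)\ge c .
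\]
\end{proposition}

Next fix $t\in(0,1/2]$ and $z=\Phi^{-1}(t)$. Let $K(r)$ be the covariance of $h_t(Y)$ and $h_t(Y')$ for a standard Gaussian pair with correlation $r$. If $c_q$ are the coefficients of $h_t$ in the orthonormal Hermite basis, the formulas of Mehler and Plackett give
\begin{equation}\label{eq:K}
K(r)=\sum_{q\ge2}c_q^2r^q=\phi(z)^2\int_0^r\Big(\frac{e^{z^2x/(1+x)}}{\sqrt{1-x^2}}-1\Big)dx .
\end{equation}
Thus $K(1)=t(1-t)-\phi(z)^2$, $|K(r)|\le r^2$, and $K>0$ on $(0,1]$. Condition \eqref{eq:zc} says that $K\ge0$ on $[-1,0]$, and its left side decreases strictly in $z$ for $u>0$. So $K\ge0$ on $[-1,1]$ if and only if $t\le t_c$. If $t<t_c$, the continuous function $K(r)/r^2$ is positive on $[-1,1]$, its value at $0$ being $z^2\phi(z)^2/2$. Hence $K(r)\ge cr^2$ for some $c>0$ in that case.

Condition \eqref{eq:zc} fails for $z=0$ and $u=1$, so $t_c<1/2$. On $(-1,1)$, $K''(x)$ has the sign of $z^2(1-x)+x(1+x)$. For $z\ge\sqrt2-1$ this is at least $(x+\sqrt2-1)^2$, so $K$ is convex, with $K(0)=K'(0)=0$. Therefore $t_c\ge\Phi(\sqrt2-1)\ge1/2-(\sqrt2-1)/\sqrt{2\pi}>1/3$.

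\begin{proposition}\label{prop:conv}
Fix $t\in(0,1/2]$. Consider a sequence of correlation matrices with $n\to\infty$, $\sigma^2=O(n)$ and $n^{-1/2}e(t)\leadsto\cL_0$. Then $\cL_0$ is centered and
\begin{equation}\label{eq:var}
\var\cL_0=\lim\Big(t(1-t)+\phi(z)^2(n-1)\bar\rho_m+\frac1n\sum_{i\ne j}K(\Gamma_{ij})\Big).
\end{equation}
If $t\le t_c$, then $\cN(0,K(1))$ is a convolution factor of $\cL_0$.
\end{proposition}

We also need an auxiliary bound on oscillations.

\begin{lemma}\label{lem:max}
Let $q_i:[0,1]\to[0,1]$ be nondecreasing and $1$-Lipschitz, and let $F(x)=\sum_ih_{q_i(x)}(Y_i)$. For a universal constant $C$ and all $\delta\in(0,1]$,
\[
\E\sup_{0\le x\le\delta}|F(x)-F(0)|\le C\delta^{1/4}s .
\]
\end{lemma}

These three statements are proved in Sections \ref{sec:over}--\ref{sec:max}. We first deduce the theorems. Since $R=mT/\alpha$, we have the standard identity
\begin{equation}\label{eq:id}
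\FDP_m-\alpha n/m=e(T)/R\qquad\text{when }R\ge1 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:rate}]
Lemma~\ref{lem:max} with $q_i(x)=x$ gives $\E\sup_t|e(t)|\le C\sigma$. Together with \eqref{eq:id} and $|n/m-\pi_0|\le1/m$, this proves \eqref{eq:up}.

The assumption on $\alpha$ means that $\bar t=\alpha(1-\pi_0)/(1-\pi_0\alpha)$ is less than $1/2$. Choose $t_1\in(\bar t,1/2)$ and $0<t_0<\min(\alpha\eta,t_1)$. Suppose that the event of Proposition~\ref{prop:over} occurs and that $R\ge\eta m$, so that $T\ge t_0$. If $T\le t_1$, then \eqref{eq:id} gives $\FDP_m\ge\pi_0\alpha+(c\sigma-1)/m$. If $T>t_1$, then
\[
\FDP_m\ge1-\frac{m-n}{R}\ge1-\frac{\alpha(1-\pi_0+1/m)}{t_1},
\]
and the right side tends to a constant larger than $1-\alpha(1-\pi_0)/\bar t=\pi_0\alpha$. Since $\sqrt n\le\sigma\le\sqrt2\,m$, both cases yield \eqref{eq:low} for large $m$, with a smaller $c$.
\end{proof}

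\begin{proof}[Proof of Theorem \ref{th:conv}]
Under \eqref{A}, $T$ converges in probability to some $t\in(0,\alpha]$. If $t'<t<t''$, then $\G(t')\le T/\alpha\le\G(t'')$ with probability tending to one. Taking expectations gives $G(t')\le t/\alpha\le G(t'')$, so $t=t^\star$.

Apply Proposition~\ref{prop:over} on a neighborhood of $t^\star<1/2$. By \eqref{eq:id}, $\FDP_m-\alpha n/m\ge c\sigma/m$ with probability at least $c-o(1)$. Tightness therefore forces $\sigma^2=O(m)$ along the subsequence. In particular $m\bar\rho_m$ is bounded.

Whenever \eqref{A} holds and $\sigma^2=O(m)$, Lemma~\ref{lem:max} on small intervals around $t^\star$ and the continuity of $\kappa$ give $e(T)-e(t^\star)=o_P(\sqrt m)$. Hence
\begin{equation}\label{eq:lin}
\sqrt m(\FDP_m-\pi_0\alpha)=\frac{\alpha\sqrt{\pi_0}}{t^\star}\,\frac{e(t^\star)}{\sqrt n}+o_P(1),
\end{equation}
and this sequence is tight by \eqref{eq:L2}. Proposition~\ref{prop:conv} with $t=t^\star$ now proves (i). In the setting of (ii), it also gives
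\[
\var\cL=V(\theta)+\frac{\alpha^2}{(t^\star)^2}\lim\frac1m\sum_{i\ne j}K(\Gamma_{ij}).
\]
The properties of $K$ listed after \eqref{eq:K} prove (ii). For the last assertion, \eqref{A} holds, $\sigma^2=O(m)$, $\theta=-1/\pi_0$ and $\sum_{i\ne j}\Gamma_{ij}^2=O(1)$. Every limit law is then centered with variance $V_{\min}$, so $Q=\delta_0$ in (i).
\end{proof}

\subsection{Proof of Proposition \ref{prop:over}}\label{sec:over}

We add to $g$ a random shift of bounded entropy cost that pushes the whole process upwards. Perturbing the law to obtain lower bounds on fluctuations is the method of Chatterjee (2019). Here the perturbation must be adapted to $\Gamma$ and must act in the same direction at all thresholds.

Let $J=\Phi^{-1}([t_0,t_1])$, a compact subinterval of $(0,\infty)$. The constants $C,c_1,c_2$ below depend only on $J$. Fix $\varepsilon\in(0,1)$, let $g'$ be an independent copy of $g$, and put
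\[
\zeta=\varepsilon^{-1}(M/s)^{1/2}g',\qquad b_i=\langle v_i,\zeta\rangle\sim\cN\Big(0,\frac{d_i}{\varepsilon^2s}\Big),\qquad B=\sum_i(b_i^2\wedge1),\qquad\beta=\sum_i\Big(\frac{d_i}{\varepsilon^2s}\wedge1\Big).
\]
Let $H=\{i:d_i>\varepsilon s\}$, let $L$ be its complement, and set $s_L^2=\sum_{i,j\in L}\Gamma_{ij}^2$ and $\ell^2=\var\sum_{i\in L}Y_i$. The $i$-th term of $\beta$ is always at least $d_i/s$. It equals $1$ on $H$, and it is at least $d_i/(\varepsilon s)$ on $L$. Therefore
\begin{equation}\label{eq:beta}
s\le\beta,\qquad|H|\le\beta,\qquad s_L^2\le\varepsilon s\beta\le\varepsilon\beta^2,\qquad\sigma\le s+|H|+\ell\le2\beta+\ell .
\end{equation}
For $z\in J$, decompose the perturbed count as
\begin{equation}\label{eq:dec}
\sum_i\big(\ind{Y_i+b_i\ge z}-\Phi(z)\big)=\sum_i\big(\Phi(z-b_i)-\Phi(z)\big)+\phi(z)\sum_{i\in L}Y_i+D_1(z)+D_2(z)+D_3(z),
\end{equation}
where
\begin{gather*}
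D_1(z)=\sum_{i\in H}\big(\ind{Y_i+b_i\ge z}-\Phi(z-b_i)\big),\qquad D_2(z)=\sum_{i\in L}h_{\Phi(z-b_i)}(Y_i),\\
D_3(z)=\sum_{i\in L}\big(\phi(z-b_i)-\phi(z)\big)Y_i .
\end{gather*}

\emph{The main terms.} Let $\psi(b)=\int_0^be^{-u^2/2}du$. For all $z\in J$ and $b\in\R$,
\[
\frac{\Phi(z-b)-\Phi(z)}{\phi(z)}-\psi(b)=\int_0^b(e^{zu}-1)e^{-u^2/2}du\ge c_1(b^2\wedge1),
\]
because $e^{zu}-1$ has the sign of $u$ and $\min J>0$. The important feature is that the odd function $\psi$ does not depend on $z$.

We have $\P(|Z|\ge1)\beta\le\E B\le\beta$, and $\|B\|_2\le\sqrt3\,\beta$ by Minkowski's inequality. By the Paley--Zygmund inequality, $\P(B\ge\beta/7)$ is bounded below by a positive universal constant. Changing $g'$ to $-g'$ preserves $B$ and changes the sign of $\sum_i\psi(b_i)$. Also, the event $\{\sum_LY_i\ge\ell\}$ is independent of $g'$ and has probability at least $\Phi(1)$. So with probability at least a universal $p>0$, we have $B\ge\beta/7$, $\sum_i\psi(b_i)\ge0$ and $\sum_LY_i\ge\ell$. On this event, the first two terms on the right of \eqref{eq:dec} add up to at least $c_2(\beta+\ell)$ for all $z\in J$.

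\emph{The remainders.} The indicators $\ind{Y_i+b_i\ge z}$ and $\ind{b_i>0}$ agree on $J$ unless $|b_i|\le|Y_i|+\max J$. For $i\in H$, the density of $b_i$ is at most $\sqrt\varepsilon$, so this event has probability at most $C\sqrt\varepsilon$. The same bound applies after taking conditional expectations given $g'$. Hence $\E\sup_J|D_1|\le C\sqrt\varepsilon\,|H|$.

Conditionally on $g'$, apply \eqref{eq:L2} and Lemma~\ref{lem:max} to $(Y_i)_{i\in L}$, covering $J$ by unit intervals. This gives $\E\sup_J|D_2|\le Cs_L$.

The covariance matrix of $(Y_i)_{i\in L}$ has operator norm at most $s_L$, and $\phi,\phi'$ are bounded and Lipschitz. So, given $g'$, the second moments of $D_3(z)$ and of its derivative $D_3'(z)$ are at most $Cs_LB$. Integrating the derivative gives $\E\sup_J|D_3|\le C(s_L\beta)^{1/2}$.

By \eqref{eq:beta}, the three bounds add up to at most $C\varepsilon^{1/4}\beta$. We can thus choose $\varepsilon=\varepsilon(J)$ so that $\sup_J|D_1+D_2+D_3|\le c_2\beta/2$ with probability at least $1-p/2$. Then, with probability at least $p/2$, the left side of \eqref{eq:dec} is at least $c_2\sigma/4$ throughout $J$.

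\emph{Removing the shift.} Let $A\subset\R^n$ be the set of values of $g$ for which $\inf_{[t_0,t_1]}e\ge c_2\sigma/4$. We have shown that $\widetilde\P(A)\ge p/2$, where $\widetilde\P=\cN(0,I+M/(\varepsilon^2s))$ is the law of $g+\zeta$. If $x_k$ are the eigenvalues of $M/(\varepsilon^2s)$, the relative entropy of $\widetilde\P$ with respect to $\cN(0,I)$ is
\[
\tfrac12\sum_k\big(x_k-\log(1+x_k)\big)\le\tfrac14\sum_kx_k^2=\frac1{4\varepsilon^4}.
\]
The data processing inequality gives $\widetilde\P(A)\log(1/\P(g\in A))\le1/(4\varepsilon^4)+\log2$. This bounds $\P(g\in A)$ below in terms of $J$ only. \qed

\subsection{Proof of Proposition \ref{prop:conv}}\label{sec:conv}

Write $S=n^{-1/2}e(t)$ and assume $\sigma^2\le C_0n$. Truncate the Hermite expansion of $h_t$ and use \eqref{eq:L2}. Up to an error that is arbitrarily small in $L^2$, uniformly in $n$, $S$ is a polynomial in $g$ of bounded degree and bounded $L^2$ norm. Such polynomials have bounded fourth moments by hypercontractivity. So $S^2$ is uniformly integrable, and computing $\E S$ and $\var S$ gives the first assertion.

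Now let $t\le t_c$, so that $K\ge0$. We condition on the leading principal components, a device used for the FDP by Fan, Han and Gu (2012). After smoothing, we show that the conditional law is nearly Gaussian, with variance at least about $K(1)$.

\emph{Step 1: smoothing.} Fix $\varepsilon\in(0,1)$ with $v_\varepsilon=K(1)-4C_0\varepsilon>0$. By mollifying the indicator and adding an affine function, we obtain a smooth $f$, with bounded derivatives of every positive order, such that $\ind{y\ge z}-t-f(y)$ has rank two and $L^2$ norm at most $\varepsilon$. By \eqref{eq:L2}, the variable $S'=n^{-1/2}\sum_if(Y_i)$ satisfies $\|S-S'\|_2\le\sqrt{C_0}\,\varepsilon$. The Hermite coefficients $a_q=\E f^{(q)}(Z)/\sqrt{q!}$ satisfy $\sum_{q\ge2}|a_q^2-c_q^2|\le2\varepsilon$. So for some fixed integer $N$,
\begin{equation}\label{eq:KN}
\Big|\sum_{q=2}^Na_q^2r^q-K(r)\Big|\le3\varepsilon r^2\qquad(|r|\le1).
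\end{equation}

\emph{Step 2: conditioning.} Let $E$ be spanned by the eigenvectors of $M$ with eigenvalue larger than $n^{1/4}$. Put $W=P_Eg$ and $u_i=v_i-P_Ev_i$. Since $\tr M^2\le C_0n$, we have $\dim E=O(n^{1/2})$ and $\sum_i|P_Ev_i|^2=O(n^{3/4})$. So the set $H=\{i:|P_Ev_i|^2>n^{-1/8}\}$ has $O(n^{7/8})$ elements.

Let $E'$ be spanned by $E$ and the $v_i$, $i\in H$, and put $w_i=v_i-P_{E'}v_i$. Then $w_i=0$ for $i\in H$, and $\dim E'=o(n)$. By \eqref{eq:proj}, and because projections do not increase the Frobenius norm,
\begin{equation}\label{eq:w}
\sum_i(1-|w_i|^2)=o(n),\qquad\sum_{i,j}\langle w_i,w_j\rangle^2\le s^2\le C_0n .
\end{equation}

\emph{Step 3: the conditional variance.} Let $a_{iq}=\E[f^{(q)}(Y_i)\mid W]/\sqrt{q!}$. The chaos expansion of $S'$ in the variable $g-W$ gives
\begin{equation}\label{eq:cv}
\var(S'\mid W)=\frac1n\sum_{q\ge1}\Big\|\sum_ia_{iq}u_i^{\otimes q}\Big\|^2\ge\frac1n\sum_{q=2}^N\Big\|\sum_{i\notin H}a_{iq}w_i^{\otimes q}\Big\|^2 .
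\end{equation}
The inequality follows by projecting each tensor factor on the orthogonal complement of $E'$.

The variable $a_{iq}$ has mean $a_q$ and is a function of $\langle P_Ev_i,g\rangle$ with Lipschitz constant at most $\|f^{(q+1)}\|_\infty$. Hence $\var a_{iq}=O(n^{-1/8})$ uniformly over $i\notin H$. By \eqref{eq:w}, for $2\le q\le N$,
\[
\frac1n\,\E\Big\|\sum_{i\notin H}(a_{iq}-a_q)w_i^{\otimes q}\Big\|^2\le O(n^{-1/8})\,\frac1n\sum_{i,j}\langle w_i,w_j\rangle^2\to0 .
\]
Since $n^{-1}\|\sum_iw_i^{\otimes q}\|^2\le C_0$, replacing $a_{iq}$ by $a_q$ changes the right side of \eqref{eq:cv} by $o_P(1)$. Now \eqref{eq:KN} and \eqref{eq:w} give
\[
\var(S'\mid W)\ge\frac1n\sum_{i,j}K(\langle w_i,w_j\rangle)-3C_0\varepsilon-o_P(1).
\]
As $K\ge0$, the off-diagonal terms can be dropped. By \eqref{eq:w} and the continuity of $K$, we have $n^{-1}\sum_iK(|w_i|^2)\to K(1)$. Therefore $\P(\var(S'\mid W)\ge v_\varepsilon)\to1$.

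\emph{Step 4: conditional normality.} We use the second order Poincar\'e inequality of Chatterjee (2009, Theorem 2.2). Let $\xi\sim\cN(0,\Sigma)$, and let $\Lambda$ be a $C^2$ function such that $\Lambda(\xi)$ has a finite fourth moment and variance $v>0$. The total variation distance from $\Lambda(\xi)$ to the Gaussian law with the same mean and variance is at most
\[
2\sqrt5\,\|\Sigma\|_{\rm op}^{3/2}\,\big(\E|\nabla\Lambda(\xi)|^4\big)^{1/4}\big(\E\|\nabla^2\Lambda(\xi)\|_{\rm op}^4\big)^{1/4}/v .
\]
Given $W$, take $\xi_i=\langle u_i,g\rangle$ and $\Lambda(x)=n^{-1/2}\sum_if(\langle v_i,W\rangle+x_i)$. Then $\|\Sigma\|_{\rm op}\le n^{1/4}$, $|\nabla\Lambda|\le\|f'\|_\infty$ and $\|\nabla^2\Lambda\|_{\rm op}\le n^{-1/2}\|f''\|_\infty$. On the event $\{\var(S'\mid W)\ge v_\varepsilon\}$, the distance is thus $O(n^{-1/8})$. Consequently,
\[
\E e^{\mathrm ixS'}=e^{-v_\varepsilon x^2/2}\chi_n(x)+o(1),\qquad\chi_n(x)=\E\exp\Big(\mathrm ix\,\E[S'\mid W]-\frac{x^2}2\big(\var(S'\mid W)-v_\varepsilon\big)^+\Big),
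\]
and $\chi_n$ is a characteristic function. If $\chi$ is the characteristic function of $\cL_0$, Step 1 yields
\[
\limsup_n\big|e^{v_\varepsilon x^2/2}\chi(x)-\chi_n(x)\big|\le\sqrt{C_0}\,\varepsilon\,|x|\,e^{x^2/2}.
\]
Letting $\varepsilon\to0$ shows that $e^{K(1)x^2/2}\chi(x)$ is positive definite. It is continuous and equals $1$ at $0$, so it is a characteristic function by Bochner's theorem. \qed

\subsection{Proof of Lemma \ref{lem:max}}\label{sec:max}

The lemma is a non-stationary form of the reduction principle of Dehling and Taqqu (1989); see Hou (2019) for other uniform bounds under general Gaussian dependence. We prove it by chaining, from a fourth moment bound in the spirit of the diagram estimates of Taqqu (1977). All constants in this subsection are universal.

\emph{Step 1: four nearly independent variables.} Let $\Xi:\R^4\to\R$ be square integrable under $\cN(0,I)$. Put $\Psi(r)=\int\Xi\,d\cN(0,I+r)$, where $r$ is a symmetric matrix with zero diagonal. For complex entries with $|r_{ab}|\le1/12$, we have $\|r\|_{\rm op}\le1/4$ and $\|(I+r)^{-1}-I\|_{\rm op}\le1/3$. The density ratio with respect to $\cN(0,I)$ then has modulus at most $Ce^{|x|^2/6}$, which is square integrable. So $\Psi$ extends holomorphically to this polydisc, with $|\Psi|\le C\|\Xi\|_2$.

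Identify a monomial $r^\nu$ with a loopless multigraph $\nu$ on $\{1,2,3,4\}$ having $|\nu|$ edges. By Cauchy's estimates, its coefficient in $\Psi$ has modulus at most $C\|\Xi\|_212^{|\nu|}$. The Gaussian density satisfies $\partial/\partial r_{ab}=\partial^2/\partial x_a\partial x_b$. Hence this coefficient is a multiple of $\int\Xi\prod_a\mathrm{He}_{\deg(a)}(x_a)\,d\cN(0,I)$, where $\mathrm{He}_q$ is the $q$-th Hermite polynomial. Suppose that each multigraph with a nonzero coefficient contains a member of a fixed finite list $\mathcal F$. Summing geometric series gives
\begin{equation}\label{eq:diag}
|\Psi(r)|\le C\|\Xi\|_2\sum_{\nu\in\mathcal F}|r^\nu|\qquad\text{if all }|r_{ab}|\le1/24 .
\end{equation}

\emph{Step 2: a fourth moment bound.} Let $\delta\in(0,1]$ and $A\subset\{i:d_i\le\delta^{1/4}s\}$. For $i\in A$, let $f_i=h_{t_i'}-h_{t_i}$ with $0\le t_i'-t_i\le\delta$, and write $\xi_i=f_i(Y_i)$. We claim that
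\begin{equation}\label{eq:four}
\E\Big(\sum_{i\in A}\xi_i\Big)^4\le C\delta^{5/4}s^4 .
\end{equation}
Call $i$ and $j$ \emph{close} if $|\Gamma_{ij}|>1/24$; this includes $i=j$. At most $Cd_i$ indices are close to $i$, and there are at most $Cs^2$ close pairs.

We have $\|\xi_i\|_p\le C\delta^{1/p}$ for $2\le p\le6$. If $i$ and $k$ are not close, the hypercontractive inequality of Nelson (1973) gives $\|\xi_i\xi_k\|_3\le\|\xi_i\|_{25/8}\|\xi_k\|_{25/8}\le C\delta^{16/25}$. By H\"older's inequality,
\begin{equation}\label{eq:triple}
\|\xi_i\xi_j\xi_k\|_2\le C\delta^{1/2}\ \text{ always},\qquad\|\xi_i\xi_j\xi_k\|_2\le C\delta^{3/4}\ \text{ if $i,k$ are not close.}
\end{equation}
We sum $|\E\xi_i\xi_j\xi_k\xi_l|$ over $A^4$.

First consider the quadruples with no close pair. Apply \eqref{eq:diag} to $\Xi=f_i\otimes f_j\otimes f_k\otimes f_l$, whose norm is at most $C\delta^2$. Only multigraphs with all degrees at least two contribute. If every vertex has two distinct neighbors, such a multigraph contains a $4$-cycle. Otherwise some vertex has a single neighbor, joined by a multiple edge. According to whether the two remaining vertices share at least two edges, one edge or no edge, the multigraph then contains two disjoint double edges, a triangle with a pendant double edge, or a star of three double edges. Write $|\Gamma|=(|\Gamma_{ij}|)_{i,j\le n}$. The sums of these four kinds of monomials are at most
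\[
\tr|\Gamma|^4,\qquad s^4,\qquad(\max_id_i)\tr|\Gamma|^3,\qquad\sum_id_i^3,
\]
respectively, and each is at most $s^4$. The total contribution is at most $C\delta^2s^4$.

For the other quadruples, we may assume by symmetry that $i$ and $j$ are close. For each such pair, fix a plane $E$ containing $v_i,v_j$, and put $\omega_k=|P_Ev_k|$. By \eqref{eq:proj}, $\sum_k\omega_k^2\le\sqrt2\,s$. Up to exchanging $k$ and $l$, there are three cases.
\begin{itemize}
\item[(a)] $\omega_k>1/24$. There are at most $Cs^3$ such triples $(i,j,k)$. For each of them, \eqref{eq:mehler} and \eqref{eq:proj} give $\sum_l|\E\xi_i\xi_j\xi_k\xi_l|\le Cs\delta^{1/2}\|\xi_i\xi_j\xi_k\|_2$. At most $C\sum_{i\in A}d_i^2\le C\delta^{1/4}s^3$ triples have $k$ close to $i$. Using the first bound of \eqref{eq:triple} for these and the second for the others, we obtain $C\delta^{5/4}s^4$.
\item[(b)] $\omega_k,\omega_l\le1/24$, and $k,l$ are close. There are at most $Cs^4$ such quadruples. Since $|\Gamma_{ik}|\le\omega_k$, each contributes at most $C\delta^{3/4}\delta^{1/2}$ by \eqref{eq:triple}.
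\item[(c)] $\omega_k,\omega_l\le1/24$, and $k,l$ are not close. Write $\xi_i\xi_j\xi_k\xi_l$ as a function $\Xi$ of two orthonormal coordinates of $P_Eg$ and of $Y_k,Y_l$. Then $\|\Xi\|_2=\|\xi_i\xi_j\|_2\|\xi_k\|_2\|\xi_l\|_2\le C\delta^{3/2}$. In \eqref{eq:diag}, the last two vertices must have degree at least two, which gives the bound
\[
C\delta^{3/2}\big(\Gamma_{kl}^2+|\Gamma_{kl}|\,\omega_k\omega_l+\omega_k^2\omega_l^2\big).
\]
The sum over $k,l$ is at most $C\delta^{3/2}s^2$, and there are at most $Cs^2$ pairs $(i,j)$.
\end{itemize}
This proves \eqref{eq:four}.

\emph{Step 3: chaining.} Each index is chained down to a depth that depends on $d_i$. Let $\delta_j=2^{-j}\delta$, $A_j=\{i:d_i\le\delta_j^{1/4}s\}$ and $B_j=A_j\setminus A_{j+1}$. The sets $A_j$ decrease and are eventually empty, and $|A_j^c|\le s\delta_j^{-1/4}$. Write $F_A$ for the sum defining $F$, restricted to $A$. The endpoint $x=\delta$ is covered by \eqref{eq:L2}. For $x\in[0,\delta)$, let $x_j=\delta_j\lfloor x/\delta_j\rfloor$. Then
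\[
F(x)-F(0)=\big[F_{A_0^c}(x)-F_{A_0^c}(0)\big]+\sum_{j\ge1}\big[F_{A_j}(x_j)-F_{A_j}(x_{j-1})\big]+\sum_{j\ge0}\big[F_{B_j}(x)-F_{B_j}(x_j)\big].
\]
Bounding each summand separately, the first bracket has expected supremum at most $3\delta^{1/2}|A_0^c|\le3\delta^{1/4}s$.

For $A\subset A_j$, let $\Delta_j(A)$ be the largest absolute increment of $F_A$ between consecutive points of the grid of mesh $\delta_j$ in $[0,\delta]$. By \eqref{eq:four},
\[
\E\Delta_j(A)\le\big(C2^j\delta_j^{5/4}s^4\big)^{1/4}\le C2^{-j/16}\delta^{1/4}s .
\]
The $j$-th term of the middle sum is bounded in absolute value by $\Delta_j(A_j)$. Since the indicators are monotone in $x$, the $j$-th term of the last sum is bounded in absolute value by
\[
\Delta_j(B_j)+2\delta_j^{1/2}\sum_{i\in B_j}(1+|Y_i|).
\]
The second term here has expectation at most $4\delta_j^{1/2}|A_{j+1}^c|\le C\delta_j^{1/4}s$. Summing over $j$ proves the lemma. \qed

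\section{Discussion: where equi-correlation stops being optimal}\label{sec:disc}

Both examples use negatively correlated pairs, as in the antithetic variates of Hammersley and Morton (1956). We group the nulls into $n'=\lfloor n/2\rfloor$ pairs. The errors of the alternatives, and of the unpaired null if $n$ is odd, are independent of everything else. In both cases $\sum_{i,j\le m}\Gamma_{ij}^2=O(m)$ and $\sigma^2=O(m)$, so \eqref{A} and \eqref{eq:lin} hold.

\begin{proof}[Proof of Proposition \ref{prop:ex} (i)]
Take $t=t^\star$ in \eqref{eq:K}. Since $t^\star>t_c$, there is $r\in[-1,0)$ with $K(r)<0$. Let $\xi_1,\dots,\xi_{2n'}$ consist of independent standard Gaussian pairs with correlation $r$, and let $\bar\xi$ be their mean. Put $a=(1+r)/(2n')$ and $Y_i=(\xi_i-\bar\xi)/\sqrt{1-a}$. These errors have variance one and sum to zero. Their correlations are $r+O(1/n)$ within pairs and $O(1/n)$ between pairs. So the limit in \eqref{eq:var} is $K(1)+K(r)<K(1)$, and \eqref{eq:lin} gives the claim.
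\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ex} (ii)]
As $\mu$ ranges over $(0,\infty)$, $G(1/2)$ ranges over $(1/2,1-\pi_0/2)$. This interval contains $1/(2\alpha)$, so we can choose $\mu$ with $t^\star=1/2$. Take independent pairs with $Y_{2j}=-Y_{2j-1}$. The variables $U_j=2|p_{2j}-1/2|$ are independent and uniform on $[0,1]$. Almost surely, uniformly in $|u|\le1/2$,
\[
e(1/2+u)=\sign(u)\sum_{j\le n'}\big(\ind{U_j\le2|u|}-2|u|\big)+O(1).
\]
By the classical functional limit theorem for the uniform empirical process near zero,
\begin{equation}\label{eq:loc}
m^{-1/4}e(1/2+x/\sqrt m)\leadsto\sqrt{\pi_0}\,\sign(x)\,\mathbb B(|x|)
\end{equation}
uniformly on compact sets of $x$, where $\mathbb B$ is a standard Brownian motion.

Let $e_1(t)$ be the centered number of non-null $p$-values not exceeding $t$. We know that $T\to1/2$ in probability and that $e(T)=e(1/2)+o_P(\sqrt m)=o_P(\sqrt m)$. The equation $\G(T)=T/\alpha$ and Donsker's theorem for $e_1$ give
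\[
\big(1/\alpha-G'(1/2)+o_P(1)\big)\sqrt m\,(T-1/2)=\sqrt m\,(\G-G)(T)=m^{-1/2}e_1(1/2)+o_P(1).
\]
Here $G'(1/2)=\pi_0+(1-\pi_0)e^{-\mu^2/2}<1/\alpha$. Hence $\sqrt m(T-1/2)\leadsto bZ$, with
\[
b=\frac{\{(1-\pi_0)\Phi(\mu)\Phi(-\mu)\}^{1/2}}{1/\alpha-G'(1/2)}.
\]
Since $e_1$ is independent of the nulls, this convergence holds jointly with \eqref{eq:loc}, with $Z$ independent of $\mathbb B$. So $m^{-1/4}e(T)\leadsto(\pi_0b|Z|)^{1/2}Z'$. As $R/m\to1/(2\alpha)$ in probability, \eqref{eq:id} gives the result with $\gamma=2\alpha\sqrt{\pi_0b}$.
\end{proof}

The matrix attaining $V_{\min}$ in Theorem~\ref{th:conv} depends on the position of the nulls. Suppose instead that $\Gamma$ is chosen first, with $m^{-2}\sum_{i,j}\Gamma_{ij}^2\to0$, and that $t^\star\le t_c$. The average of $\bar\rho_m$ over all sets $\cH$ of size $n$ is the average off-diagonal entry of $\Gamma$, which is at least $-1/(m-1)$. For some choice of the sets $\cH$, Theorem~\ref{th:conv} (ii) therefore shows that every limit law has variance at least $V(-1)$. In this sense the endpoint $\theta=-1$ of Delattre and Roquain (2011) is minimax among all such matrices.

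Our lower bounds concern the BH procedure applied to the original $p$-values, and not procedures that use $\Gamma$ to transform the data. We do not know whether Theorem~\ref{th:conv} remains true when $R/m$ has a random limit, nor the smallest possible variance when $t_c<t^\star<1/2$.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Benjamini, Y., Hochberg, Y., 1995. Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. Roy. Statist. Soc. Ser. B} 57, 289--300.

Chatterjee, S., 2009. Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probab. Theory Related Fields} 143, 1--40.

Chatterjee, S., 2019. A general method for lower bounds on fluctuations of random variables. \emph{Ann. Probab.} 47, 2140--2171.

Dehling, H., Taqqu, M.S., 1989. The empirical process of some long-range dependent sequences with an application to $U$-statistics. \emph{Ann. Statist.} 17, 1767--1783.

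Delattre, S., Roquain, E., 2011. On the false discovery proportion convergence under Gaussian equi-correlation. \emph{Statist. Probab. Lett.} 81, 111--115. arXiv:1007.1298.

Delattre, S., Roquain, E., 2016. On empirical distribution function of high-dimensional Gaussian vector components with an application to multiple testing. \emph{Bernoulli} 22, 302--324. arXiv:1210.2489.

Efron, B., 2010. Correlated $z$-values and the accuracy of large-scale statistical estimates. \emph{J. Amer. Statist. Assoc.} 105, 1042--1055.

Fan, J., Han, X., Gu, W., 2012. Estimating false discovery proportion under arbitrary covariance dependence. \emph{J. Amer. Statist. Assoc.} 107, 1019--1035.

H\'ajek, J., 1970. A characterization of limiting distributions of regular estimates. \emph{Z. Wahrsch. Verw. Gebiete} 14, 323--330.

Hammersley, J.M., Morton, K.W., 1956. A new Monte Carlo technique: antithetic variates. \emph{Proc. Cambridge Philos. Soc.} 52, 449--475.

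Hou, J., 2019. Empirical process of multivariate Gaussian under general dependence. arXiv:1910.09319.

Kluger, D.M., Owen, A.B., 2024. A central limit theorem for the Benjamini--Hochberg false discovery proportion under a factor model. \emph{Bernoulli} 30. arXiv:2104.08687.

Mulgund, A., 2026. Stochastic domination of Gaussian maxima by the regular simplex. arXiv:2609.28452.

Nelson, E., 1973. The free Markoff field. \emph{J. Funct. Anal.} 12, 211--227.

Neuvial, P., 2008. Asymptotic properties of false discovery rate controlling procedures under independence. \emph{Electron. J. Stat.} 2, 1065--1110.

Schwartzman, A., Lin, X., 2011. The effect of correlation in false discovery rate estimation. \emph{Biometrika} 98, 199--214.

Sun, L., 2026. Why the Benjamini--Hochberg procedure tolerates correlated noise, and when it does not. arXiv:2611.35461.

Taqqu, M.S., 1977. Law of the iterated logarithm for sums of non-linear functions of Gaussian variables that exhibit a long range dependence. \emph{Z. Wahrsch. Verw. Gebiete} 40, 203--238.
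\par}

\end{document}
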